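# Linear Convex-Concave Min-Max Stackelberg Games Approximate Every Efficiently Computable Lipschitz Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-max Stackelberg game is convex-concave if the follower solves a concave program and the leader's value function is convex. We determine how expressive this class is when the game is *linear*, meaning that its objective is biaffine, its action sets are polytopes, and its coupling constraints are affine.

Let $F$ be a normalized Lipschitz convex function on $[-1,1]^n$, and suppose a Boolean circuit of size $T$ evaluates $F$ to within $\varepsilon/\mathrm{poly}(n,\log(1/\varepsilon))$. We construct, in randomized polynomial time, a linear game with $T\cdot\mathrm{poly}(n,\log(1/\varepsilon))$ inequalities whose value function is *exactly convex* and within $\varepsilon$ of $F$. The function $F$ need not be smooth or polyhedral. It follows that such functions are approximated by linear convex-concave games of polynomial encoding length if and only if they are approximated by circuits of polynomial size. The same holds for ReLU networks that are convex on the cube.

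Our games have $n$ coupling constraints, which is nearly optimal. With $K$ coupling constraints the size grows by a factor of at most $(n/\varepsilon)^{O(n-K)}$, and an explicit polynomial-time convex function requires size $\exp(\Omega((n-K)^{1/4}))$ at inverse-polynomial accuracy. We apply our results to homothetic Fisher markets with efficiently computable indirect utilities.

## 1 Introduction

In robust optimization and in market equilibrium problems, one player's decision often restricts the options of the other. Goktas and Greenwald (2021) model such problems as **min-max Stackelberg games**,
$$
\min_{x\in X}V(x),\qquad V(x)=\max_{y\in Y:\ g(x,y)\ge0}f(x,y).
$$
They call a game **convex-concave** if the inner problem is a concave program and the value function $V$ is convex. Without the convexity of $V$, the problem is NP-hard even for affine $g$ (Tsaknakis et al., 2021).

Convexity of $V$ is not a condition on $f$ and $g$ separately. Goktas and Greenwald give sufficient conditions for it, and regard a characterization as out of reach. So it has been unclear how large their class is, and how much the coupling adds to ordinary min-max games.

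The question is only meaningful if $f$ and $g$ are simple, since otherwise any convex $F$ is obtained from $f(x,y)=F(x)$. We take the simplest choice: $f$ is biaffine, $g$ is affine, and $Y$ is a polytope. Without coupling, these **linear games** are linear programs, and small linear programs cannot approximate some very tractable convex functions. The largest eigenvalue of a matrix is one example (Fawzi, 2018). Coupling supplies an operation that linear programs lack.

**Example 1.** Let $x\in[-1,1]$ and $Y=[-2,2]\times[0,2]$. Take $f=xy_1-y_2$, with coupling constraints $y_2\ge x$ and $y_2\ge-x$. Then $V(x)=2|x|-|x|$. The coupling subtracts a convex function, and the game is convex-concave because the difference happens to be convex.

With subtraction one can simulate circuits, and hence approximate any efficiently computable Lipschitz function. But an approximation of a convex function is usually not convex, however accurate it is, so the resulting game lies outside the class.

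**Example 2.** Interpolate $F(x)=(x_1+x_2)^2$ linearly on a square grid of mesh $h$, cutting each square along the direction $(1,1)$. The interpolant equals $h^2$ at $(h,0)$ and at $(0,h)$, but $2h^2$ at their midpoint. No choice of mesh makes it convex.

Taking a convex envelope repairs convexity. However, its value at a single point is then defined by an optimization over exponentially many grid points. We need a repair that is both exactly convex and computable locally.

### 1.1 Contributions

We show that such a repair exists. Every normalized Lipschitz convex function on the cube that has a small evaluation circuit is close to the exactly convex value function of a small linear game (Theorem 1). The size and the error each grow by a factor of only $\mathrm{poly}(n,\log(1/\varepsilon))$. In particular, a circuit with inverse-polynomial error can be repaired at inverse-polynomial accuracy. The converse follows from linear programming, so we obtain a characterization (Corollary 2).

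For example, the largest eigenvalue of a symmetric $d\times d$ matrix with entries in $[-1,1]$ is within $\varepsilon$ of the value function of a linear convex-concave game of size $\mathrm{poly}(d,\log(1/\varepsilon))$. An uncoupled linear game needs size $\exp(\Omega(\sqrt d))$ already for $\varepsilon=1/(8d)$.

We also show that, in the worst case, almost all of the leader's coordinates must be coupled (Theorem 3). Table 1 summarizes the bounds.

| Coupling constraints | Size sufficient for every $F$ | Size necessary for an explicit $F$, at $\varepsilon=1/(512n^4)$ |
|---|---|---|
| $K=n$ | $T\cdot\mathrm{poly}(n,\log\frac1\varepsilon)$ | |
| $K\le n-2$ | $T\cdot\mathrm{poly}(n,\log\frac1\varepsilon)\cdot(n/\varepsilon)^{O(n-K)}$ | $\exp(\Omega((n-K)^{1/4}))$ |

*Table 1: Sizes of linear convex-concave games within $\varepsilon$ of a function $F$ that satisfies Assumption 1. Here $T$ is the size of a circuit that evaluates $F$ as in Theorem 1.*

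These results concern expressiveness. The polynomials are large, and the coefficients of our games have polynomial bit length but may have exponential magnitude.

### 1.2 Related Work

Goktas and Greenwald (2021) and Goktas et al. (2024) give algorithms for convex-concave min-max Stackelberg games, along with sufficient conditions for membership in the class. Uncoupled linear games are the subject of the theory of extended formulations. The second-order cone has small polyhedral approximations (Ben-Tal and Nemirovski, 2001), whereas spectrahedra in general do not (Braun et al., 2012; Fawzi, 2018). The matching polytope has no small extended formulation (Rothvoss, 2017).

The closest work concerns differences of two linear programs. Hertrich and Loho (2024) introduced these *virtual extended formulations* and showed that they simulate neural networks. Black et al. (2026) separated them exponentially from extended formulations. The preprint *Virtual extended formulations from efficient optimization* (2026) constructs them for every rational polytope with short vertices and a polynomial-time optimization algorithm.

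That theorem starts from a function that is already polyhedral and exactly computable, so convexity is inherited. We start from approximate values of a general Lipschitz convex function. Our main task is to produce a convex polyhedral function that can be evaluated exactly.

Our proof borrows several ideas:

- Self-concordance of the log-Laplace transform is from Bubeck and Eldan (2015).
- Integration by annealing is from Lovász and Vempala (2006). Noise tolerance of such methods was studied by Applegate and Kannan (1991) and Belloni et al. (2015).
- Randomly shifted rounding makes estimates replicable (Impagliazzo et al., 2022).
- Locally adapted ellipsoids are used for polytope approximation in fixed dimension by Arya et al. (2017).
- Reading the bits of a real number from several shifted copies appears in Daskalakis et al. (2009) and Lu et al. (2021).

## 2 Preliminaries

**Notation.** Throughout, $n\ge2$ and $X=[-1,1]^n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1$ for the all-ones vector. All implicit constants and polynomials are absolute.

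**Mathematical Definitions.** A **$\delta$-evaluator** for a function $F$ on a box is a Boolean circuit that reads a fixed number of leading binary digits of each coordinate of $x$ and outputs a dyadic number within $\delta$ of $F(x)$, for every $x$ in the box. Its size counts gates, inputs and outputs. We discard output digits below precision $\delta$. This at most doubles the error, and we absorb the factor into our constants.

A **ReLU network** with $N$ units computes $z_j=\max\{0,L_j(x,z_1,\dots,z_{j-1})\}$ for $j=1,\dots,N$ and outputs $L_0(x,z)$, where the $L_j$ are rational affine functions. A maximum or minimum of two numbers costs one unit.

For a $C^3$ function $\Phi:\mathbb R^n\to\mathbb R$ with Hessian $H(x)\succ0$, put $\|d\|_x=(d^\top H(x)d)^{1/2}$. The function is **self-concordant** if $|D^3\Phi(x)[d,d,d]|\le2\|d\|_x^3$ for all $x$ and $d$. In that case, if $r=\|d\|_x<1$, then $(1-r)^2H(x)\preceq H(x+d)\preceq(1-r)^{-2}H(x)$ (Nesterov and Nemirovski, 1994, Theorem 2.1.1). For $r\le1/10$ this gives the first bound below, and integration gives the second:
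$$
(1-3r)H(x)\preceq H(x+d)\preceq(1+3r)H(x),\tag{1}
$$
$$
\left|\Phi(x+d)-\Phi(x)-\nabla\Phi(x)\cdot d-r^2/2\right|\le r^3/2.\tag{2}
$$

### 2.1 Linear Min-Max Stackelberg Games

A **linear game** $(X,Y,f,g)$ consists of a polytope $Y$, an objective $f$ that is affine in each of $x$ and $y$, and a jointly affine map $g$ with $K$ components, the **coupling constraints**. For every $x\in X$, some $y\in Y$ must satisfy $g(x,y)\ge0$.

The **size** of the game is $K$ plus the number of inequalities that describe $Y$. Its **encoding length** is the number of bits in its description. The follower solves a linear program, so the game is convex-concave exactly when $V$ is convex on $X$.

## 3 Assumptions and Universality

Every Lipschitz convex function on a box satisfies the following assumption after an affine rescaling.

**Assumption 1.** $F:X\to\mathbb R$ is convex, $|F|\le n$, and $|F(x)-F(x')|\le\|x-x'\|_1$ for all $x,x'\in X$.

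**Theorem 1 (Universality).** *There is a constant $C$ with the following property. Let $F$ satisfy Assumption 1, let $\varepsilon\in(0,1/2]$, and put $t=n\lceil\log_2(1/\varepsilon)\rceil$. If $F$ has an $\varepsilon t^{-C}$-evaluator of size $T$, then there is a convex function $V$ on $X$ with $|V-F|\le\varepsilon$ such that:*

1. *$V$ is computed on $X$ by a ReLU network with $T\cdot\mathrm{poly}(t)$ units;*
2. *$V$ is the value function of a linear game of size $T\cdot\mathrm{poly}(t)$. The game satisfies Slater's condition, and its only coupling constraints are $w_i\ge x_i$ for $i=1,\dots,n$, where $w$ is part of the follower's action.*

*Given the evaluator, a randomized algorithm constructs both in time $\mathrm{poly}(t,T)$, with success probability at least $0.9$.*

These games satisfy all the convergence assumptions of Goktas and Greenwald. At any Stackelberg equilibrium, the leader's action minimizes $F$ to within $2\varepsilon$.

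**Corollary 2.** *For functions $(F_n)_{n\ge2}$ that satisfy Assumption 1, the following are equivalent, each being required for all $n$ and all $\varepsilon\in(0,1/2]$:*

1. *$F_n$ has an $\varepsilon$-evaluator of size $\mathrm{poly}(n,\log(1/\varepsilon))$.*
2. *$F_n$ is within $\varepsilon$ of a ReLU network that is convex on $X$ and has encoding length $\mathrm{poly}(n,\log(1/\varepsilon))$.*
3. *$F_n$ is within $\varepsilon$ of the value function of a linear convex-concave game of encoding length $\mathrm{poly}(n,\log(1/\varepsilon))$.*

*The equivalence also holds with $\mathrm{poly}(n,1/\varepsilon)$ throughout.*

The next result measures the cost of using fewer coupling constraints.

**Theorem 3 (Coupling versus size).**

*(a) Under the hypotheses of Theorem 1, with a larger constant $C$, and for each $0\le K\le n$, there is a linear convex-concave game with $K$ coupling constraints and size $T\cdot\mathrm{poly}(t)\cdot(n/\varepsilon)^{O(n-K)}$ whose value function is within $\varepsilon$ of $F$.*

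*(b) There are a constant $c_0>0$ and functions $F_n$ that satisfy Assumption 1 and can be evaluated to $k$ bits in time $\mathrm{poly}(n,k)$, with the following property. Every linear game with $K\le n-2$ coupling constraints and $|V-F_n|\le1/(512n^4)$ has size at least $\exp(c_0(n-K)^{1/4})-2$.*

Part (b) allows arbitrary real coefficients and does not assume that $V$ is convex. It shows that polynomial size requires $K\ge n-O(\log^4n)$. We defer all proofs to the appendices.

## 4 Convex Value Functions via Self-Concordance

The construction has three steps. The first replaces a convex function by one that is nearly quadratic on suitable ellipsoids. For $G:X\to\mathbb R$ and $u$ uniform on $X$, define
$$
G^*(x)=\max_{v\in X}\{x\cdot v-G(v)\},\qquad \mathcal L_\beta G(x)=\log\mathbb E\,e^{\beta(x\cdot u-G(u))}.
$$

**Lemma 4.** *Let $G:X\to\mathbb R$ be convex and $1$-Lipschitz in $\ell_1$, with $|G|\le2n$. Let $\beta\ge2$ be an integer.*

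*(a) On $X$, we have $0\le\beta G^*-\mathcal L_\beta G\le n(4+\log\beta)$.*

*(b) The function $\mathcal L_\beta G+\frac12\|\cdot\|^2$ is self-concordant on $\mathbb R^n$, with Hessian between $I$ and $(1+n\beta^2)I$.*

*(c) For $\eta\in(0,1)$, there is $\zeta=1/\mathrm{poly}(n,\log\beta,1/\eta)$ with the following property. From a $(\zeta/\beta)$-evaluator for $G$ of size $T$, one can construct an $\eta$-evaluator for $\mathcal L_\beta G$ on $[-2,2]^n$ of size $T\cdot\mathrm{poly}(n,\log\beta,1/\eta)$. The construction takes time polynomial in this size and succeeds with probability at least $0.99$.*

Since $F^{**}=F$, two applications of the lemma give a self-concordant approximation of $\beta F$. Its curvature may range over exponentially many scales, and we know its values only to inverse-polynomial additive error. The second step, which is the main one, shows that this is enough.

**Theorem 5.** *Let $\kappa\ge2$ be an integer. Let $\Phi:\mathbb R^n\to\mathbb R$ be self-concordant, with $I\preceq H(x)\preceq\kappa I$ everywhere and $|\Phi|\le\kappa$ on $[-2,2]^n$. There is $\eta=1/\mathrm{poly}(n,\log\kappa)$ with the following property. From an $\eta$-evaluator for $\Phi$ on $[-2,2]^n$ of size $T$, one can construct a ReLU network with $T\cdot\mathrm{poly}(n,\log\kappa)$ units that is convex on $X$ and within $1$ of $\Phi$ on $X$. The construction takes time $\mathrm{poly}(n,\log\kappa,T)$ and succeeds with probability at least $0.99$.*

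The network computes a maximum of exponentially many convex pieces, so convexity is automatic. Each piece is attached to a small parallelepiped whose axes make the Hessian nearly the identity. In these axes $\Phi$ is nearly separable, so the piece can be a sum of $n$ univariate functions. It follows $\Phi$ in the middle of its parallelepiped, and it is too low to attain the maximum anywhere outside.

The difficulty is to find every piece that matters at a given point, since nearby points see different noisy Hessians. We choose the axes by a rounded iteration, and we keep a parallelepiped only when a test at its center certifies that all its points choose the same axes. Each random seed then contributes at most one relevant piece at each point, and polynomially many seeds cover $X$.

The third step turns a network into a game. It adapts the simulation of Hertrich and Loho (2024) so as to control the coupling.

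**Lemma 6.** *Let $z(x)$ be the $N$ units of a ReLU network that reads only $x_1,\dots,x_K$. Let $P(x)=\max_{r\le R}L^r(x,z(x))$, with each $L^r$ rational and affine. Then $P$ is the value function on $X$ of a linear game of size $O(N+R+K)$. The game satisfies Slater's condition, has coupling constraints $w_i\ge x_i$ for $i\le K$, and is computable in polynomial time.*

## 5 An Economic Application: Fisher Markets

Consider a Fisher market with $n$ goods in unit supply and budgets $b_i>0$ that sum to one. Suppose each utility $u_i:\mathbb R^n_+\to\mathbb R_+$ is continuous, concave, homogeneous of degree one, and not identically zero. Goktas and Greenwald formulate competitive equilibrium as a game whose value function is the Eisenberg–Gale dual objective, up to a constant:
$$
\Pi(p)=\sum_jp_j+\sum_ib_i\log\max\{u_i(q):q\ge0,\ p\cdot q\le b_i\}.
$$
Their game has a nonlinear objective and one bilinear constraint per buyer. Both nonlinearities can be removed without leaving the convex-concave class.

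**Corollary 7.** *Suppose the budgets are rational and the logarithms of the indirect utilities can be computed to $k$ bits in time polynomial in $k$ and in the encoding lengths of the market and the prices. For $\varepsilon=2^{-k}$ with $k\ge1$, there is a linear convex-concave game over prices $p\in[\varepsilon,1]^n$ whose value function is within $\varepsilon$ of $\Pi$. It has one affine coupling constraint per good, and its encoding length is polynomial in $k$ and in that of the market. Its Stackelberg equilibrium prices $\hat p$ satisfy $\Pi(\hat p)\le\inf_{p>0}\Pi(p)+(n+2)\varepsilon$.*

## 6 Conclusion

Up to approximation and polynomial factors, linear convex-concave min-max Stackelberg games express the same Lipschitz convex functions on the cube as Boolean circuits. This power comes from the coupling, and in the worst case it requires nearly one coupling constraint per leader variable.

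We leave open whether the construction can be derandomized, and whether the games can be given polynomially bounded payoffs and multipliers. The exact exponent of $n-K$ in Theorem 3 is also open.

## Appendix A. Smoothing

We use the following facts from Lovász and Vempala (2007).

- Marginals of log-concave densities are log-concave. A univariate log-concave density with variance $s^2$ is at most $1/s$, and its fourth central moment is $O(s^4)$.
- Let $\pi$ be a log-concave density on $\mathbb R^n$ whose covariance has eigenvalues between two fixed positive constants. Start from a law that is at most $M\pi$. For any $\xi\in(0,1)$, the Metropolis ball walk with a suitable radius $1/\mathrm{poly}(n,M,1/\xi)$ is within total variation $\xi$ of $\pi$ after $\mathrm{poly}(n,M,1/\xi)$ steps. One step from $u$ proposes a uniform point $u'$ of the ball around $u$ and accepts it with probability $\min\{1,\pi(u')/\pi(u)\}$.

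**Lemma 8.** *Let $W:X\to\mathbb R$ be convex and $B$-Lipschitz in $\ell_1$, with $|W|\le B$ and $B\ge2$. Let $\eta\in(0,1)$. For some $\zeta=1/\mathrm{poly}(n,\log B,1/\eta)$, an oracle for $W$ with error $\zeta$ suffices to estimate $\log\mathbb E\,e^{-W(u)}$ to within $\eta$, with probability at least $2/3$, in time $\mathrm{poly}(n,\log B,1/\eta)$.*

*Proof.* First assume exact values and real arithmetic. Let $Z(\tau)=\mathbb E\,e^{-\tau W(u)}$. Put $\tau_i=(1+1/n)^{i-m}$ for $0\le i\le m$, where $m=O(n\log(B/\eta))$ is chosen so that $\tau_0\le\eta/(4B)$. Let $\pi_i\propto e^{-\tau_iW}$ on $X$. Then $|\log Z(\tau_0)|\le\eta/4$, and $\pi_0$ is within a factor $2$ of uniform.

Let $Z_0$ be defined like $Z$, but for $W-\min W$. Contracting $X$ toward a minimizer of $W$ and using convexity gives $Z_0(\alpha\tau)\ge\alpha^{-n}Z_0(\tau)$ for $\alpha\ge1$. Hence the ratio $R_i=\pi_{i+1}/\pi_i$ satisfies
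$$
R_i\le\frac{Z_0(\tau_i)}{Z_0(\tau_{i+1})}\le e,\qquad
\mathbb E_{\pi_i}\frac1{R_i}\le\frac{Z_0((1-1/n)\tau_i)}{Z_0(\tau_i)}\le4.
$$
These bounds have three consequences.

1. Under $\pi_i$, the variable $e^{-(\tau_{i+1}-\tau_i)W}$ has mean $Z(\tau_{i+1})/Z(\tau_i)$ and relative variance at most $e$.
2. For $\xi\le1/2$, conditioning $\pi_i$ on $1/R_i\le4/\xi$ changes it by at most $\xi$ in total variation, and gives a law that is at most $(8/\xi)\pi_{i+1}$.
3. If a linear form has variance $s^2$ under $\pi_i$, its variance under $\pi_{i+1}$ lies in $[s^2/(12e^2),\,es^2]$. The lower bound holds because its density is at most $e/s$.

Start $m+1$ groups of $N$ independent uniform points, and move them to $\pi_0$ by the ball walk. In phase $i<m$, use group $i$ to estimate the mean in item 1 and the covariance of $\pi_i$, and then discard that group. Move the remaining points to $\pi_{i+1}$ by the ball walk, in coordinates that normalize the estimated covariance.

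With exact samples, Chebyshev's inequality shows that $N=\mathrm{poly}(n,m,1/\eta)$ suffices for the following to hold with probability at least $0.9$: every covariance estimate is within a factor $2$, and the product of the estimated means is within a factor $e^{\eta/4}$. By items 2 and 3, the mixing bound then applies in every phase. So the actual points can be coupled with exact independent samples, except with probability $O(\xi Nm^2)$. Take $\xi$ inverse-polynomially small to make this at most $0.01$. The algorithm then estimates $\log Z(1)$ to within $\eta/2$ using $S=\mathrm{poly}(n,\log B,1/\eta)$ steps.

Now run it with the noisy oracle and finite precision, using the same random choices. By item 3, every proposal ellipsoid contains a ball of radius $2^{-\mathrm{poly}}$. Polynomially many bits therefore keep the two runs exponentially close for as long as their acceptance decisions agree. They also make it exponentially unlikely that a proposal lies in $X$ in one run only.

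Since $\tau_i\le1$, each acceptance probability changes by $O(\zeta)$. Thus all decisions agree except with probability $O(S\zeta)$, and when they agree the output changes by $O(\zeta)$. Take $\zeta$ to be a small multiple of $\eta/S$. ∎

*Proof of Lemma 4.* (a) The first inequality is immediate. For $x\in X$, the exponent $\beta(x\cdot u-G(u))$ is $2\beta$-Lipschitz in $u$, in $\ell_1$. Contract $X$ by the factor $1/\beta$ toward a maximizer of the exponent. The image has probability $\beta^{-n}$, and on it the exponent is at least $\beta G^*(x)-4n$.

(b) Consider the log-concave density on $X$ proportional to $e^{\beta(x\cdot u-G(u))}$. The second and third derivatives of $\mathcal L_\beta G$ in direction $d$ are the variance and third central moment of $\beta\,d\cdot u$ under this density. The variance is at most $n\beta^2\|d\|^2$. A centered log-concave variable $U$ satisfies $|\mathbb EU^3|\le2(\mathbb EU^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). Adding $\frac12\|x\|^2$ increases the second derivative and leaves the third unchanged.

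(c) The function $\mathcal L_\beta G$ is $\beta$-Lipschitz in $\ell_1$. So it suffices to estimate it to within $\eta/2$ on a grid in $[-2,2]^n$ with $(O(n\beta/\eta))^n$ points. At a grid point $x$, apply Lemma 8 to $W(u)=\beta(G(u)-x\cdot u)$, with $B=4n\beta$. The median of $O(n\log(n\beta/\eta))$ runs fails with probability at most $0.01$ divided by the number of grid points. As in Adleman (1978), draw the random bits once and wire them into the circuit. A union bound finishes the proof. ∎

## Appendix B. Proof of Theorem 5

Choose parameters in the following order:
$$
a=\frac1{64n},\quad \Delta=\frac{a^2}{16},\quad \theta=\frac{\Delta}{12n},\quad \mu=\frac\theta n,\quad J=\lceil5\log_2\kappa\rceil+\lceil\log_2(1/\theta)\rceil,
$$
$$
R=10^4n^2J,\quad \rho=\frac\mu R,\quad h=\frac\rho n,\quad \eta=h^3.
$$
Let $b$ be the least integer with $\sqrt{2\kappa n}\,2^{1-b}/h\le a/2$, and put $\Gamma=2^{-b}\mathbb Z^n\cap X$. Write $\varphi$ for the evaluator. It is a fixed function with $|\varphi-\Phi|\le\eta$ on $[-2,2]^n$.

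### B.1 Choosing the Axes

A **seed** is a vector $\sigma=(\sigma_0,\dots,\sigma_J)$ with entries in $\{0,1/R,\dots,(R-1)/R\}$. Given a seed and a rational point $z\in[-3/2,3/2]^n$, we run a rounded Newton–Schulz iteration. Set $A_0=I/\kappa$, and do the following for $j=0,\dots,J-1$.

1. For each pair of columns $p,q$ of $A_j$, estimate the corresponding entry of $M_j=A_j^\top H(z)A_j$ by
$$
\frac{\varphi(z+\rho(p+q))+\varphi(z-\rho(p+q))-\varphi(z+\rho(p-q))-\varphi(z-\rho(p-q))}{4\rho^2}.
$$
2. The **thresholds** $\mu(\mathbb Z+\sigma_j)$ divide the line into half-open intervals. Replace each estimate by the midpoint of its interval, and call the resulting matrix $\widehat M_j$.
3. Set $A_{j+1}=A_j(3I-\widehat M_j)/2$.

The **frame** at $z$ is $A_J$. The **margin** at $z$ is the least distance, over the whole run, from an estimate to a threshold of its step. All numbers in the run have $\mathrm{poly}(n,\log\kappa)$ bits if $z$ does.

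**Lemma 9.** *Fix a seed, and let $z,z'\in[-3/2,3/2]^n$ be rational.*

*(a) The frame $A$ at $z$ satisfies $\|A^\top H(z)A-I\|\le7\theta$.*

*(b) If the margin at $z$ exceeds $40\rho$ and $\|z'-z\|_z\le\rho$, then $z'$ has the same frame. Its margin is smaller by at most $40\rho$.*

*Proof.* (a) Suppose $0\prec M_j\preceq\frac32I$, which holds for $j=0$. Then $\|p\pm q\|_z\le3$. Since $H\succeq I$, all queries lie in $[-2,2]^n$. By (2), each estimate has error at most $(54\rho^3+4\eta)/(4\rho^2)\le15\rho$. Thus $E=\widehat M_j-M_j$ satisfies $\|E\|\le n(\mu/2+15\rho)\le\theta$.

Put $B=(3I-M_j)/2\succeq\frac34I$ and $D=B^{-1}E/2$, so that $\|D\|\le\theta$. Then
$$
M_{j+1}=(I-D)^\top\,\omega(M_j)\,(I-D),\qquad \omega(s)=s(3-s)^2/4.
$$
Since $1-\omega(s)=(1-s)^2(4-s)/4$, we have $1-(1-s)^2\le\omega(s)\le1$ on $[0,3/2]$. In particular $0\prec M_{j+1}\preceq(1+\theta)^2I$, and the induction continues.

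If the spectrum of $M_j$ lies in $[l,3/2]$ with $l\le1/2$, the spectrum of $M_{j+1}$ is at least $(1-\theta)^2l(2-l)\ge4l/3$. Initially we may take $l=\kappa^{-2}$. So after $\lceil5\log_2\kappa\rceil$ steps, $e_j=\|M_j-I\|$ is at most $1/2$. From then on,
$$
e_{j+1}\le e_j^2+3\theta\le e_j/2+3\theta,
$$
which gives $e_J\le7\theta$.

(b) Suppose both runs have the same $A_j$. By (1), the entries of their matrices $M_j$ differ by at most $6\rho$, so their estimates differ by at most $36\rho$. These estimates fall in the same intervals, and so the runs have the same $A_{j+1}$. Both claims follow by induction. ∎

### B.2 Charts and Convex Pieces

Let $z\in\Gamma$ have frame $A$ under the seed $\sigma$. Let $c$ be the unique point of the lattice $hA(\mathbb Z^n+\sigma_J\mathbf 1)$ for which the coordinates
$$
u(x)=A^{-1}(x-c)/h
$$
satisfy $u(z)\in[-\frac12,\frac12)^n$. We call $\chi_\sigma(z)=(\sigma,A,c)$ a **chart**. By Lemma 9(a),
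$$
\|z-c\|\le\|z-c\|_z\le hn=\rho,\tag{3}
$$
so the iteration can also be run at $c$. The chart is **valid** if this run, with the same seed, returns $A$ with margin greater than $40\rho$. Validity depends only on $(\sigma,A,c)$.

Lemma 9(a) also gives $\|A^{-1}\|\le\sqrt{2\kappa}$. By the choice of $b$, in every chart,
$$
\|x-x'\|_\infty\le2^{1-b}\quad\Longrightarrow\quad\|u(x)-u(x')\|_\infty\le a/2.\tag{4}
$$

Let $\mathcal V$ be the grid of mesh $a/n$ in $[-\frac12+2a,\frac12-2a]$, including both endpoints. For a valid chart $\chi$, with $A^{(i)}$ the $i$th column of $A$, put
$$
\gamma_0=\frac{\varphi(c)}{h^2},\qquad \gamma_i=\frac{\varphi(c+hA^{(i)})-\varphi(c-hA^{(i)})}{2h^2},
$$
and consider the function
$$
\sum_{i=1}^n\ \max_{v\in\mathcal V}\ h^2\Big(\frac{\gamma_0}n+(\gamma_i+v)\,u_i(x)-\frac{v^2}2\Big).\tag{5}
$$
Round the coefficients of each affine function of $x$ in (5) to multiples of $2^{-b'}$, where $b'$ is the least integer with $n(n+1)2^{-b'}\le h^2\Delta$. Call the result $Q_\chi$. It is convex, depends only on $\chi$, and is within $h^2\Delta$ of (5) on $X$.

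**Lemma 10.** *For a valid chart $\chi$ and $x\in X$, the quantity $(\Phi(x)-Q_\chi(x))/h^2$ is:*

*(a) at most $3\Delta$ if $\|u(x)\|_\infty\le\frac12-2a$;*

*(b) at least $6\Delta$ if $\|u(x)\|_\infty\ge\frac12-a$;*

*(c) at least $-2\Delta$ in all cases.*

*Proof.* Let $\Psi(u)=\Phi(c+hAu)/h^2$. By validity and Lemma 9(a), $\|\nabla^2\Psi(0)-I\|\le7\theta$. We have $|\gamma_0-\Psi(0)|\le h$, and (2) gives $|\gamma_i-\partial_i\Psi(0)|\le3h$. Write $\gamma=(\gamma_1,\dots,\gamma_n)$. For $\|u\|_\infty\le1$, another use of (2) gives
$$
\left|\Psi(u)-\gamma_0-\gamma\cdot u-\tfrac12\|u\|^2\right|\le4\theta n+2hn^{3/2}+3hn+h\le\Delta.
$$
For $v\in\mathcal V^n$, define the convex function
$$
D_v(u)=\Psi(u)-\gamma_0-(\gamma+v)\cdot u+\tfrac12\|v\|^2.
$$
Then
$$
\left|D_v(u)-\tfrac12\|u-v\|^2\right|\le\Delta\qquad\text{whenever }\|u\|_\infty\le1.\tag{6}
$$
The quantity in the lemma is within $\Delta$ of $\min_vD_v(u(x))$.

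For (a), the nearest $v$ satisfies $\frac12\|u-v\|^2\le a^2/(8n)\le\Delta$, so $D_v(u)\le2\Delta$.

For (b), fix any $v$. The segment from $v$ to $u$ contains a point $u'$ with $\|u'\|_\infty=\frac12-a$, and $\|u'-v\|\ge a$. By (6), $D_v(u')\ge a^2/2-\Delta=7\Delta$, whereas $D_v(v)\le\Delta$. Convexity along the segment gives $D_v(u)\ge7\Delta$.

Part (c) follows from (6) and (b). ∎

### B.3 Finding the Maximum Locally

Call a seed **good** for $z\in\Gamma$ if the margin at $z$ exceeds $80\rho$ and $\|u(z)\|_\infty\le\frac12-3a$ in the chart $\chi_\sigma(z)$. In that case the chart is valid, by (3) and Lemma 9(b).

Fix $z$ and draw the seed uniformly. The estimates in step $j$ do not depend on $\sigma_j$. As $\sigma_j$ varies, its threshold sets partition $\rho\mathbb Z$. So each estimate is within $80\rho$ of a threshold with probability at most $161/R$.

Similarly, the frame does not depend on $\sigma_J$. So each coordinate satisfies $|u_i(z)|>\frac12-3a$ with probability at most $6a+1/R$. In total, the seed fails to be good with probability at most
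$$
161n^2J/R+6an+n/R<1/2.
$$

Draw a list $\Sigma$ of $n(b+2)+7$ independent seeds. Since $|\Gamma|\le2^{n(b+2)}$, with probability at least $0.99$ every point of $\Gamma$ has a good seed in $\Sigma$. Fix such a list, and define
$$
P(x)=\max\{Q_\chi(x):\chi\text{ is a valid chart with seed in }\Sigma\}.
$$
This is a maximum of finitely many convex functions, so it is convex.

**Lemma 11.** *On $X$, we have $|P-\Phi|\le1$. If $x\in X$, $z\in\Gamma$ and $\|x-z\|_\infty\le2^{1-b}$, then*
$$
P(x)=\max\{Q_{\chi_\sigma(z)}(x):\sigma\in\Sigma,\ \chi_\sigma(z)\text{ is valid}\}.\tag{7}
$$

*Proof.* Every $x\in X$ has such a $z$. Take a good seed for $z$. By (4), Lemma 10(a) applies to its chart, so $P(x)\ge\Phi(x)-3h^2\Delta$. Together with Lemma 10(c), this proves the first claim.

Now let $\chi=(\sigma,A,c)$ be any valid chart that attains $P(x)$. By the bound just proved and Lemma 10(b), $\|u(x)\|_\infty<\frac12-a$ in this chart. By (4), $\|u(z)\|_\infty<\frac12$.

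Since $A$ is the frame at $c$, Lemma 9(a) gives $\|z-c\|_c\le\rho$. Validity and Lemma 9(b) then show that the frame at $z$ under $\sigma$ is also $A$. Finally, $c$ lies in the lattice determined by $\sigma$ and $A$, and $\|u(z)\|_\infty<\frac12$. Hence $\chi=\chi_\sigma(z)$. ∎

### B.4 The Network

Given the bits of $z\in\Gamma$, a Boolean circuit of size $T\cdot\mathrm{poly}(n,\log\kappa)$ computes the coefficients of all the pieces in (7). In place of an invalid chart, it repeats a valid one. The coefficients are multiples of $2^{-b'}$ with $\mathrm{poly}(n,\log\kappa)$ bits.

A ReLU network simulates Boolean gates on bits $s,s'$ by $1-s$ and $\max\{0,s+s'-1\}$. It multiplies a bit by a coordinate through $sx_i=\max\{-s,\min\{s,x_i\}\}$. So, given $x$ and the bits of any $z$ as in Lemma 11, it computes $P(x)$ exactly.

It remains to obtain those bits from $x$. Put $\lambda=2^{-b}/(4n+4)$. For $r=1,\dots,2n+1$, let
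$$
S_r(y)=\min\{1,\max\{0,y/\lambda-2r\}\}.
$$
Copy $r$ of the network processes each coordinate $x_i$ by the recursion
$$
p_0=-1,\qquad s_l=S_r(x_i-p_l-2^{-l}),\qquad p_{l+1}=p_l+2^{-l}s_l\qquad(l=0,\dots,b).
$$
If every $s_l$ is $0$ or $1$, induction gives $0\le x_i-p_l\le2^{1-l}+2r\lambda$. The bits then encode a grid coordinate $z_i=p_{b+1}$ within $2^{1-b}$ of $x_i$.

A first fractional $s_l$ can occur only if $x_i\bmod2^{-b}$ lies in $(2r\lambda,(2r+1)\lambda)$. These intervals are disjoint for different $r$, so each coordinate spoils at most one copy. At least $n+1$ of the $2n+1$ copies therefore output exactly $P(x)$. Their median, which a sorting network computes with $O(n^2)$ units, equals $P(x)$ for every $x\in X$. This proves Theorem 5. ∎

## Appendix C. Proof of Lemma 6

Write $x'=(x_1,\dots,x_K)$. The units satisfy $z=\max\{0,Wz+Bx'+b\}$, with $W$ strictly lower triangular. Write $L^r(x,z)=\ell_r(x)+d_r\cdot z$. Let $\Lambda\ge1$ be an integer that bounds the entries of $W$ and of all the $d_r$ in absolute value. Define
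$$
Z(x')=\{z\ge0:(I-W)z\ge Bx'+b\},\qquad c_j=(8\Lambda)^{N+1-j}.
$$

Take $z\in Z(x')$ and put $e=z-z(x')$. Each $z_j$ is at least the value its unit would compute from $z_1,\dots,z_{j-1}$. So $e_j\ge-\Lambda\sum_{i<j}|e_i|$, and hence $e_j\ge|e_j|-2\Lambda\sum_{i<j}|e_i|$. It follows that
$$
c\cdot e\ge\sum_i|e_i|\Big(c_i-2\Lambda\sum_{j>i}c_j\Big)\ge\frac12\sum_ic_i|e_i|\ge\Lambda\|e\|_1.
$$
Thus the true activations $z(x')$ attain both of the minima
$$
H_1(x)=\min_{z\in Z(x')}\Big\{c\cdot z+\max_rL^r(x,z)\Big\},\qquad H_2(x')=\min_{z\in Z(x')}c\cdot z,
$$
and $P=H_1-H_2$.

By linear programming duality, $H_1(x)$ is the maximum of $p\cdot(Bx'+b)+\sum_rq_r\ell_r(x)$ over
$$
Y_1=\Big\{(p,q)\ge0:\ \sum_rq_r=1,\ (I-W)^\top p\le c+\sum_rq_rd_r\Big\}.
$$
This set is bounded, by backward induction on the coordinates of $p$.

Choose an integer $M$ of polynomial bit length that bounds the $\ell_1$-Lipschitz constant of $H_2(w)=c\cdot z(w)$, as well as all activations $z_j(w)$ for $w\in[-2,2]^K$. Then $H_2(w)+M\mathbf 1\cdot w$ is nondecreasing in every coordinate. Put
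$$
Y_2=\{(w,z):w\in[-2,2]^K,\ z\in Z(w),\ z\le M\mathbf 1\}.
$$
For $x\in X$, the maximum of $-c\cdot z-M\mathbf 1\cdot(w-x')$ over $Y_2$, subject to $w\ge x'$, is attained at $w=x'$ and equals $-H_2(x')$.

Take $Y=Y_1\times Y_2$ and $g=w-x'$, and let $f$ be the sum of the two objectives. The value function is $H_1-H_2=P$. The choice $w=2\cdot\mathbf 1$, $z=z(w)$ verifies Slater's condition. ∎

## Appendix D. Omitted Proofs for Section 3

*Proof of Theorem 1.* On $X$, the conjugate $F^*$ is convex and $1$-Lipschitz in $\ell_1$, with $|F^*|\le2n$. Also $F^{**}=F$ on $X$, because $F$ has a subgradient in $X$ at every point.

For a constant $C'\ge14$, let $\beta(C')$ be the least power of two that is at least $t^{C'}/\varepsilon$. For $\beta=\beta(C')$, we have $n(6+\log\beta)\le(C'+5)t^2\le t^{C'/2}$. Therefore
$$
n(6+\log\beta)/\beta\le\varepsilon t^{-C'/2}.\tag{8}
$$

Put $\beta_2=\beta(14)$ and $\Phi=\mathcal L_{\beta_2}F^*+\frac12\|\cdot\|^2$. By Lemma 4(b), Theorem 5 applies with $\kappa=7n\beta_2^2$. It requires an evaluator for $\Phi$ with error $1/\mathrm{poly}(t)$. Lemma 4(c) supplies one, provided $F^*$ has an $\varepsilon t^{-C_1}$-evaluator for a suitable constant $C_1\ge7$.

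To obtain that evaluator, put $\beta_1=\beta(2C_1)$. If $C$ is large enough, Lemma 4(c) turns the given evaluator for $F$ into a $\frac12$-evaluator for $\mathcal L_{\beta_1}F$. Divide its output by $\beta_1$. By Lemma 4(a) and (8), the result evaluates $F^*$ to the required accuracy.

Theorem 5 now gives a network $P$ that is convex on $X$. Set $V=P/\beta_2$. By Lemma 4(a) and (8),
$$
|V-F|\le\frac{1+n/2+n(4+\log\beta_2)}{\beta_2}\le\varepsilon.
$$
Each of the three randomized steps multiplies the size by $\mathrm{poly}(t)$ and fails with probability at most $0.01$. Lemma 6, with $K=n$ and $R=1$, gives the game. ∎

*Proof of Corollary 2.* In both regimes, Theorem 1 gives $1\Rightarrow2$ and Lemma 6 gives $2\Rightarrow3$. For $3\Rightarrow1$, take a game with error $\varepsilon/2$. Truncate $x$ with $\ell_1$-error at most $\varepsilon/4$, solve the follower's linear program in polynomial time, and round its value to within $\varepsilon/4$. ∎

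*Proof of Theorem 3(a).* Write $x=(x',x'')$, where $x'$ has $K$ coordinates. For $v\in[-1,1]^{n-K}$, define
$$
G_v(x')=\min_{x''\in[-1,1]^{n-K}}\{F(x',x'')-v\cdot x''\}.
$$
Each $G_v/2$, viewed as a function on $X$, satisfies Assumption 1. We have $F(x)=\max_v\{v\cdot x''+G_v(x')\}$, and the expression in braces is $2$-Lipschitz in $v$, in $\ell_1$. So restricting $v$ to a dyadic grid with $(n/\varepsilon)^{O(n-K)}$ points loses at most $\varepsilon/2$.

Minimizing over a grid of values of $x''$ gives an $O(\varepsilon t^{-C})$-evaluator for each $G_v$, of size $T\cdot\mathrm{poly}(t)\cdot(n/\varepsilon)^{O(n-K)}$. Apply Theorem 1 to $G_v/2$ with accuracy $\varepsilon/4$, double the output, and set $x''=0$. This gives networks $P_v(x')$ that are convex on $[-1,1]^K$ and within $\varepsilon/2$ of $G_v$.

The function $\max_v\{v\cdot x''+P_v(x')\}$ is convex and within $\varepsilon$ of $F$. All the units read only $x'$, so Lemma 6 completes the proof. ∎

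For part (b), let $\mathcal D$ be the set of positive semidefinite $d\times d$ matrices of trace one, where $d\ge2$, and put $\mathcal D_0=\mathcal D-I/d$. We use Theorem 1 of Fawzi (2018): for some constant $c_0>0$, if a polytope lies between $\frac12\mathcal D_0$ and $\mathcal D_0$, then every polytope that maps linearly onto it has at least $e^{c_0\sqrt d}$ facets.

**Lemma 12.** *Let $U(Z)$ be the maximum of a biaffine function of $(Z,y)$ over $y$ in a nonempty polytope with $s$ inequalities. Suppose $|U(Z)-\lambda_{\max}(Z)|\le1/(8d)$ for all traceless symmetric $d\times d$ matrices $Z$ with $\|Z\|\le1$. Then $s+2\ge e^{c_0\sqrt d}$.*

*Proof.* We work in the space of traceless symmetric matrices. There $\{\lambda_{\max}\le1/d\}=-\mathcal D_0$, and this set lies in the unit ball.

Let $\mathcal C=\{U\le3/(8d)\}$. This convex set contains $-\frac14\mathcal D_0$. Its intersection with the unit ball lies in $-\frac12\mathcal D_0$, and hence in the ball of radius $\frac12$. By convexity, all of $\mathcal C$ lies in $-\frac12\mathcal D_0$. Thus $\frac12\mathcal D_0\subseteq-2\mathcal C\subseteq\mathcal D_0$.

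By linear programming duality, $\mathcal C$ is the projection of a system with $s$ nonnegative dual variables, some equations, and one further inequality. So $\mathcal C$ is a polytope. A large enough bound on the sum of the dual variables makes the system bounded and keeps every vertex of $\mathcal C$ in the projection. Fawzi's theorem now applies. ∎

*Proof of Theorem 3(b).* Put $D(d)=d(d+1)/2-1$. Call $S\subseteq\{1,\dots,n\}$ admissible if $|S|=D(d)$ for some $d\ge2$.

For admissible $S$, let $T_S(v)$ be the traceless symmetric $d\times d$ matrix whose upper triangle, apart from the last diagonal entry, lists the coordinates $(v_i)_{i\in S}$. Then $\|v_S\|_\infty\le\|T_S(v)\|\le\|v\|_1$. Let $p_S$ be the vector equal to $\frac12$ on $S$ and $-\frac12$ elsewhere. Define
$$
F_S(x)=2p_S\cdot x-\|p_S\|^2+\frac1{16}+\frac{\lambda_{\max}(T_S(x-p_S))}{4n},
$$
$$
F_n(x)=\frac12\max\Big\{\|x\|^2,\ \max_{S\text{ admissible}}F_S(x)\Big\}.
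$$

With $r=\|x-p_S\|$, the difference $F_S(x)-\|x\|^2$ is within $r/4$ of $\frac1{16}-r^2$. It is negative for $r\ge\frac12$ and positive for $r\le\frac18$. So only $S=\{i:x_i>0\}$ can matter at $x$, and $F_n$ is computable in polynomial time. It satisfies Assumption 1, and it equals $F_S/2$ within distance $\frac18$ of $p_S$.

Now consider a game as in the statement, of size $s$. Let $d\ge2$ be maximal with $D(d)\le n-K$. Then $n-K\le D(d+1)-1\le d^2$, and $d\le n$.

The map $g$ depends on $x$ through at most $K$ linear forms, so it is constant along some subspace of dimension $D(d)$. Take a basis matrix for this subspace, and let $S$ index a square submatrix of largest absolute determinant. By Cramer's rule, the subspace has a basis matrix $E$ with entries in $[-1,1]$ whose rows in $S$ form the identity.

For a traceless symmetric $Z$, let $v(Z)\in\mathbb R^S$ be its coordinate vector, and put
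$$
x(Z)=p_S+Ev(Z)/(8n^2).
$$
If $\|Z\|\le1$, then $\|x(Z)-p_S\|\le\frac18$. Hence, for some affine function $\alpha$,
$$
F_n(x(Z))=\alpha(Z)+\lambda_{\max}(Z)/(64n^3).
$$
The follower's feasible set at $x(Z)$ does not depend on $Z$, and it is described by $s$ inequalities. So $U(Z)=64n^3\big(V(x(Z))-\alpha(Z)\big)$ satisfies the hypothesis of Lemma 12, with error at most $1/(8n)\le1/(8d)$. We conclude that
$$
s+2\ge e^{c_0\sqrt d}\ge e^{c_0(n-K)^{1/4}}.\qquad∎
$$

## Appendix E. An Economic Application: Details

*Proof of Corollary 7.* By homogeneity, buyer $i$'s indirect utility is $b_i/e_i(p)$, where
$$
e_i(p)=\min\{p\cdot q:q\ge0,\ u_i(q)\ge1\}.
$$
For $p>0$, the function $e_i$ is positive, concave, nondecreasing, and homogeneous of degree one. Hence $\Pi$ is convex.

If $p,p'\in[\varepsilon,1]^n$, then $p'\le(1+\|p-p'\|_1/\varepsilon)\,p$. So $\Pi$ is $(1+1/\varepsilon)$-Lipschitz in $\ell_1$ on this box.

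Map $X$ onto the box coordinatewise by an affine map $p(x)$. Let $v_0$ be a rational number within $1$ of $\Pi(p(0))$. Then $F(x)=\varepsilon(\Pi(p(x))-v_0)/4$ satisfies Assumption 1 and has evaluators of polynomial size. Apply Theorem 1 with accuracy $\varepsilon^2/4$, and undo the rescaling. The equilibrium prices of the resulting game minimize $\Pi$ over the box to within $2\varepsilon$.

Finally, take any $p>0$. Since the budgets sum to one, scaling $p$ to have sum one does not increase $\Pi$. Raising every coordinate below $\varepsilon$ to $\varepsilon$ then increases $\Pi$ by at most $n\varepsilon$. So the minimum over the box is at most $\inf_{p>0}\Pi(p)+n\varepsilon$. ∎
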